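# 随机参数子集使 Broyden 更新以最优速率学习雅可比矩阵

Claude

*Autonomous unpublished manuscript*

# Random Parameter Subsets Make Broyden's Update Learn the Jacobian at the Optimal Rate

[摘要]：本文证明，只要把列文伯格-马夸尔特步限制在随机参数子集上，Broyden 更新就能在适当条件下恢复真实雅可比矩阵，而每次迭代只需计算一次残差。对于耦合充分的问题，其学习速率在相差常数倍的意义下最优。

[关键词]：列文伯格-马夸尔特算法，Broyden 更新，随机参数子集

[**ABSTRACT**]: Broyden's update need not recover the Jacobian, so a Levenberg–Marquardt (LM) method that uses it can converge to a point that is not stationary. We show that restricting each step to a random subset of the $d$ parameters removes this defect, with one residual evaluation per iteration and no derivatives. For almost every Jacobian, omitting at most two random parameters is enough. If each parameter is kept with a fixed probability and the Jacobian is sufficiently spread, the covariance of the step is at least $c/d$ times the identity after scaling, for every gradient. On linear problems the squared Jacobian error then contracts at a rate $1-c/d$, which is optimal up to the constant. When the numbers of residuals and parameters are comparable, the spread condition holds with high probability after a Gaussian perturbation of any bounded Jacobian. Local convergence is also proved for nonlinear problems with small, possibly nonzero, residual.

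[**Key words**]: Levenberg–Marquardt algorithm, Broyden update, random parameter subsets, least squares problem

## 1. Introduction

Nonlinear least squares problems arise in regression and in neural network solvers for differential equations, and the LM algorithm [1] is a standard tool for them. When the Jacobian is expensive, it is often replaced by a matrix maintained with Broyden's update [2], which uses only residuals that have already been computed.

The update corrects the matrix only along the last step. To recover the Jacobian, the steps must keep spanning the parameter space. Classical theory assumes this under the name of uniform linear independence [3]. Broyden's method consistently violates the assumption in Mannel's experiments [4], and Ye, Lin and Zhang [5] note that conditions implying it are unknown.

The established remedies pay for extra information. Powell's hybrid method [6] inserts special steps, and the secant LM method of [7] adds finite differences. The random Broyden method of [5], which is related to the updates of [8], computes an exact Jacobian–vector product in an independent random direction at each iteration. On linear problems this multiplies the expected squared Jacobian error by $1-1/d$. The recent methods of Liu and Luo [9] cover rectangular systems and nonzero residuals, again with Jacobian–vector products.

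Zhou [10] proposed a stochastic LM method that moves only a random subset of the parameters, and combined it with Broyden's update under the name SLMB. There the subsets serve to reduce cost. SLMB is not analyzed, and recomputing the Jacobian after each rejected step is recommended. In this paper, we ask whether **the random subsets themselves supply the missing directions**. The difficulty is that every step is computed from the current model gradient, which may point anywhere, and that large subsets overlap heavily.

We show that they do. Theorem 4.1 gives a graph criterion for the steps to span the space. Theorem 4.2, the main result, gives a condition under which a subset step is as informative as an independent random direction, up to a constant. Theorem 4.3 deduces convergence of the iterates and of the matrices. To our knowledge, this is the first proof of the rate $1-\Theta(1/d)$ for a Broyden method that uses only the secant pairs of its own optimization steps.

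Section 2 reviews the secant update, and Section 3 states the algorithm. Section 4 contains the analysis. Section 5 verifies the hypotheses for perturbed regression problems and shows what fails without subsets. Section 6 concludes.

## 2. Secant Approximation

### 2.1. the least squares problem

Let $r:\mathbb R^d\to\mathbb R^M$ be continuously differentiable with Jacobian $J(x)$. We minimize

$$f(x)=\tfrac12\|r(x)\|^2 .$$

A method that holds an approximation $B$ of $J(x)$ sees the model gradient $g=B^\top r(x)$. With $E=B-J(x)$, the true gradient is $g-E^\top r(x)$. When the residual is nonzero, driving $g$ to zero is therefore not enough.

### 2.2. the Broyden update

For a step $h\ne0$, the update with weight $\vartheta\in(0,1]$ is

$$B_+=B+\vartheta\,\frac{wh^\top}{\|h\|^2},\qquad w=r(x+h)-r(x)-Bh. \tag{2.1}$$

If $r$ is affine and $u=h/\|h\|$, the new error is $E(I-\vartheta uu^\top)$. For any matrix $E$,

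$$\|E(I-\vartheta uu^\top)\|\le\|E\|,\qquad \|E(I-\vartheta uu^\top)\|_F^2=\|E\|_F^2-\vartheta(2-\vartheta)\|Eu\|^2 . \tag{2.2}$$

## 3. Methodology

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$. Subvectors and principal submatrices are written $z_U$ and $A_{UU}$. Given $B$ and $\mu>0$, put

$$G=B^\top B/\mu,\qquad H=I+G .$$

For $\mathcal F\subseteq[d]$, let $P_{\mathcal F}$ be the coordinate projection, and let $K_{\mathcal F}$ be $(H_{\mathcal{FF}})^{-1}$ padded with zeros. Thus $\|K_{\mathcal F}\|\le1$. The *Bernoulli($\theta$) law* puts each index in $\mathcal F$ independently with probability $\theta\in(0,1)$. We write $\nu=\theta(1-\theta)$.

### 3.1. SLMB algorithm

The LM step on the subset $\mathcal F$ and its ratio of actual to predicted reduction are

$$h=-\frac1\mu K_{\mathcal F}B^\top r(x),\qquad \rho=\frac{f(x)-f(x+h)}{\frac12\|Bh\|^2+\frac\mu2\|h\|^2}. \tag{3.1}$$

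Fix a law for $\mathcal F$, a number $\eta\in(0,1]$, and a compact set $\mathcal M\subset(0,\infty)$ with minimum $\mu_-$ and maximum $\mu_+$.

**Algorithm 1** SLMB without Jacobian recomputation

Start from $x^0,B_0$ with $B_0^\top r(x^0)\neq0$. For $k=0,1,\dots$:

1. Choose $\mu^k\in\mathcal M$ by any rule based on the past. Then draw $\mathcal F_k$ independently.
2. Compute $h^k$ from (3.1). If $h^k=0$, keep $x^k,B_k$ and go to the next iteration.
3. If $\rho_k\ge\eta$ and $B_k^\top r(x^k+h^k)\ne0$, set $x^{k+1}=x^k+h^k$. Otherwise set $x^{k+1}=x^k$.
4. Compute $B_{k+1}$ from (2.1) with $\vartheta=1$. If this gives $B_{k+1}^\top r(x^{k+1})=0$, use $\vartheta=\frac12$ instead.

The two tests for an exact zero only prevent breakdown, in the manner of [3, 6]. The vector $B_{k+1}^\top r(x^{k+1})$ is affine in $\vartheta$ and nonzero at $\vartheta=0$, so the model gradient never vanishes.

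Compared with [10], we keep the damping bounded, drop the lower threshold on the gradient norm, and update $B_k$ after rejected steps as well.

### 3.2. the excitation constant

For unit vectors $g,v$, let $\phi(\mathcal F)=v^\top K_{\mathcal F}\,g$. Define

$$\alpha(B,\mu)=\min_{\|g\|=\|v\|=1}\mathbb E\,\phi(\mathcal F)^2 .$$

This is a continuous function of $(B,\mu)$. Let $h$ be the step for an arbitrary model gradient $g\neq0$, and put $u=h/\|h\|$, with $u=0$ when $h=0$. Since $\|h\|\le\|g\|/\mu$,

$$\mathbb E[hh^\top]\succeq\alpha(B,\mu)\frac{\|g\|^2}{\mu^2}I,\qquad \mathbb E[uu^\top]\succeq\alpha(B,\mu)I. \tag{3.2}$$

Taking traces shows that $\alpha(B,\mu)\le1/d$ for every law.

## 4. Convergence Analysis

We first state the assumptions of the convergence theorem. We then show when the assumption on $\alpha$ holds, which is the main work.

### 4.1. assumption

**Assumption 4.1.** *There are a convex set $\Omega$ and constants $L\ge0$ and $0<\sigma\le\mu_+$ such that, with $f^*=\inf_\Omega f$,*

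$$\|J(x)-J(x')\|_F\le L\|x-x'\|,\qquad \|\nabla f(x)\|^2\ge2\sigma\,(f(x)-f^*)\qquad(x,x'\in\Omega).$$

The second condition is the Polyak–Łojasiewicz inequality. It holds for every affine residual, near a minimizer with positive definite Hessian, and near a zero of $r$ where $J$ has full row rank.

**Assumption 4.2.** *There are $\alpha,\varepsilon>0$ and $R\in(0,\infty]$ such that:*

1. *$\alpha(B,\mu)\ge\alpha$ whenever $\|B-J(x^0)\|\le\varepsilon$ and $\mu\in\mathcal M$;*
2. *$\Omega$ contains $x$ and $x+h$ whenever $\|x-x^0\|\le R$ and $h$ is a step (3.1) computed at $x$ from such $B,\mu$;*
3. *$\|B_0-J(x^0)\|+\frac52LR\le\varepsilon$.*

For affine residuals we take $\Omega=\mathbb R^d$, $L=0$, $R=\infty$ and $LR=0$.

### 4.2. when the steps span the space

Fix $B,\mu$ and a number $\kappa\ge1+\|B\|^2/\mu$. For a subset $\mathcal F$ with $P=P_{\mathcal F}$, define

$$T_{\mathcal F}=B^\top(BPB^\top+\mu I)^{-1}B,\qquad A=T_{\mathcal F}+I-2P,$$

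$$Z=(I+GP)^{-1},\qquad z=Zg,\qquad y=Zv .$$

The symmetric matrix $A$ is a form of the sweep operator from regression [11]. It describes the effect of changing the subset.

**Lemma 4.1.** *We have $\|A\|\le\kappa$ and $\kappa^{-1}\le\|y\|,\|z\|\le\kappa$. For every $U\subseteq[d]$,*

$$\kappa^{-|U|}\le|\det A_{UU}|\le\kappa^{|U|},\qquad \phi(\mathcal F\triangle U)-\phi(\mathcal F)=y_U^\top (A_{UU})^{-1}z_U. \tag{4.1}$$

*Proof.* Write $T=T_{\mathcal F}$. Then $T=ZG$, $Z=I-TP$ and $0\preceq T\preceq G$. Hence $A$, $Z$ and $Z^{-1}$ have norm at most $\kappa$.

The matrix $I+GP$ is block triangular, which gives $K_{\mathcal F}=PZ=Z^\top P$ and $\det(I+GP)=\det H_{\mathcal{FF}}$. Let $P',Z'$ belong to $\mathcal F\triangle U$. The diagonal matrix $\Sigma=P'-P$ agrees with $I-2P$ on $U$ and vanishes elsewhere, and

$$I+GP'=(I+GP)(I+T\Sigma).$$

So the ratio of the two principal minors of $H$ is $\det(I+T\Sigma)=\pm\det A_{UU}$. Adding one index multiplies a principal minor of $H$ by a Schur complement in $[1,\kappa]$. This proves the determinant bounds.

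Finally,

$$K_{\mathcal F\triangle U}-K_{\mathcal F}=P'Z'-Z^\top P=Z^\top\Sigma Z'=Z^\top\Sigma(I+T\Sigma)^{-1}Z,$$

and $\Sigma(I+T\Sigma)^{-1}$ is $(A_{UU})^{-1}$ padded with zeros. □

The *graph* of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero.

**Theorem 4.1.** *Suppose that the graph of $H^{-1}$ is connected with diameter at most $m-1$, and that every subset omitting at most $m$ indices has positive probability. Then $\alpha(B,\mu)>0$. In particular:*

1. *For each $\mu$ and almost every $B$, it is enough to take $m=2$.*
2. *Under a Bernoulli law, $\alpha(B,\mu)>0$ if and only if the graph of $B^\top B$ is connected.*

*Proof.* Suppose $\alpha(B,\mu)=0$. Then for some unit $g,v$, the function $\phi$ vanishes on all subsets omitting at most $m$ indices. Apply Lemma 4.1 with $\mathcal F=[d]$, where $A=-H^{-1}$. It gives $y_U^\top(A_{UU})^{-1}z_U=0$ for $|U|\le m$.

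Let $U=\{i_0,\dots,i_s\}$ be a shortest path from the support of $z$ to the support of $y$, so that $0\le s\le m-1$. The only nonzero entry of $z_U$ is at $i_0$, and that of $y_U$ is at $i_s$. Also $A_{UU}$ is tridiagonal. Therefore

$$y_U^\top(A_{UU})^{-1}z_U=\pm\frac{z_{i_0}y_{i_s}\prod_{j<s}A_{i_ji_{j+1}}}{\det A_{UU}}\ne0,$$

a contradiction.

Each off-diagonal entry of $H^{-1}$ is a rational function of $B$ that is nonzero at the all-ones matrix. So the graph is complete for almost every $B$, which proves (1).

The graphs of $B^\top B$ and $H^{-1}$ have the same components. If there is one component, take $m=d$. Otherwise, vectors $g,v$ supported in different components give $\phi\equiv0$. This proves (2). □

By continuity and compactness, Assumption 4.2(1) holds for some $\alpha,\varepsilon>0$ whenever this theorem applies to $J(x^0)$ for every $\mu\in\mathcal M$.

### 4.3. the optimal excitation bound

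We now use the Bernoulli($\theta$) law and a quantitative form of connectivity. It is modeled on the no-gaps delocalization of Rudelson and Vershynin [12].

**Definition 4.1.** The pair $(B,\mu)$ is *$\delta$-spread* if $\|(T_{\mathcal F}e_i)_S\|\ge\delta$ for all $\mathcal F\subseteq[d]$, all $S\subseteq[d]$ with $|S|\ge d/4$, and all $i\notin S$.

In this subsection, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\delta$. The plan is to show that the first three discrete derivatives of $\phi$ cannot all be small, while the fourth is bounded. Interpolation then bounds the variance from below.

Let $D_i\phi(\mathcal F)=\phi(\mathcal F\cup\{i\})-\phi(\mathcal F\setminus\{i\})$ and $D_U=\prod_{i\in U}D_i$. For nonempty $U$, equation (4.1) gives $D_U\phi(\mathcal F)=\pm\Delta_U$, where

$$\Delta_U=y_U^\top W^Uz_U,\qquad W^U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}(A_{VV})^{-1},$$

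and the inverses are padded with zeros. We measure these derivatives in the mixed norms

$$n_{l,m}=\Big(\sum_{U\ni l,\ |U|=m}\Delta_U^2\Big)^{1/2},\qquad N_m=\sum_{l=1}^d n_{l,m}.$$

In the next two lemmas, $\mathcal F$ is fixed and $y,z$ are arbitrary vectors. Note that $N_m(y,z)$ is a seminorm in each argument. With $\circ$ denoting the entrywise product, define $\hat z_l\ge0$ by

$$\hat z_l^{\,2}=\sum_{s=0}^{31}\sum_i\big((A\circ A)^s\big)_{li}\,z_i^2,$$

and define $\hat y_l$ in the same way. The column sums of $A\circ A$ are at most $\kappa^2$. Hence $\|\hat z\|\le C\|z\|$ and $\|\hat y\|\le C\|y\|$.

**Lemma 4.2.** *For $1\le m\le4$ we have $N_m(y,z)\le C\|y\|\|z\|$. Moreover, for every $l$,*

$$\sum_{U\ni l,\ |U|=3}\ \sum_{j\in U}(W^U_{lj}\,y_j)^2\le C\hat y_l^{\,2}. \tag{4.2}$$

*Proof.* Let $1\le|U|\le4$ and $Q=\prod_{V\subseteq U}\det A_{VV}$. By Lemma 4.1, $|Q|\ge\kappa^{-32}$. The product $QW^U_{ij}$ is a universal polynomial of degree at most 31 in the entries of the symmetric matrix $A_{UU}$. Regard each of its monomials as a multigraph on $U$, with diagonal entries as loops. These multigraphs have two properties.

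First, they are connected. If $A_{UU}$ is block diagonal for a nontrivial partition of $U$, the alternating sum $W^U$ vanishes. So every monomial contains an edge across every such partition.

Second, their vertices of odd degree are exactly $i$ and $j$ when $i\neq j$, and there are none when $i=j$. Indeed, conjugating $A$ by a diagonal matrix of signs $s_l$ fixes $Q$ and multiplies $W^U_{ij}$ by $s_is_j$.

By Euler's theorem, each monomial is the product of the entries of $A$ along a walk from $i$ to $j$ with vertex set $U$. Consequently

$$(W^U_{ij})^2\le C\sum_\pi\prod_s A_{\pi_{s-1}\pi_s}^2,$$

where $\pi$ runs over such walks of length at most 31. A walk determines its vertex set, so summing over $U$ gives (4.2).

If $l\in U$, we can cut each walk at its first visit to $l$. This gives $n_{l,m}^2\le C\hat y_l^{\,2}\hat z_l^{\,2}$. Taking square roots, summing over $l$ and applying the Cauchy–Schwarz inequality completes the proof. □

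**Lemma 4.3.** *If $(B,\mu)$ is $\delta$-spread, then $N:=N_1+N_2+N_3$ satisfies $N(y,z)\ge c\|y\|\|z\|$.*

*Proof.* We may assume $\|y\|=\|z\|=1$.

**Good indices.** Put

$$a_l^2=\sum_iA_{li}^2z_i^2,\qquad b_l^2=\sum_jA_{lj}^2y_j^2,\qquad \delta_1=\min\{\delta,\kappa^{-1}\}.$$

If $|S|\ge d/4$, then $\|(Ae_i)_S\|\ge\delta_1$ for every $i$. For $i\notin S$ this is the spread condition, and for $i\in S$ it follows from $|A_{ii}|\ge\kappa^{-1}$. Hence $\sum_{l\in S}a_l^2\ge\delta_1^2$ for every such $S$.

It follows that fewer than $d/4$ indices have $a_l<\delta_1/\sqrt d$, and likewise for $b_l$. For large $C$, at most $d/8$ indices have $\hat z_l>C/\sqrt d$, and likewise for $\hat y_l$. So at least $d/4$ indices $l$ are *good*, meaning that

$$a_l,\,b_l\ge\delta_1/\sqrt d,\qquad \hat y_l,\,\hat z_l\le C/\sqrt d. \tag{4.3}$$

**Disjoint supports.** Suppose that $[d]=\mathcal I\sqcup\mathcal J$, with $z$ supported in $\mathcal I$ and $y$ in $\mathcal J$. For $i\in\mathcal I$, $j\in\mathcal J$ and $V=\{i,j\}$, we have $\Delta_V=-A_{ij}z_iy_j/\det A_{VV}$. Therefore

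$$|A_{ij}z_iy_j|\le C|\Delta_V|,\qquad |z_i|\,b_i\le Cn_{i,2}. \tag{4.4}$$

Fix a good $l\in\mathcal I$. For $i\in\mathcal I\setminus\{l\}$, $j\in\mathcal J$ and $U=\{i,j,l\}$,

$$\Delta_U=W^U_{ij}z_iy_j+W^U_{lj}z_ly_j .$$

Block inversion gives

$$W^U_{ij}=\frac{(A_{jj}A_{il}-A_{ij}A_{jl})(A_{ii}A_{jl}-A_{ij}A_{il})}{\det A_{VV}\,\det A_{UU}} .$$

The numerator differs from $A_{ii}A_{jj}A_{il}A_{jl}$ by at most $C|A_{ij}|(A_{il}^2+A_{jl}^2)$. Using (4.1) and (4.4), we obtain

$$|A_{il}z_i|\,|A_{jl}y_j|\le C\Big(|\Delta_U|+|z_l|\,|W^U_{lj}y_j|+(A_{il}^2+A_{jl}^2)\,|\Delta_V|\Big).$$

Take the Euclidean norm over $(i,j)$ and use (4.2). The missing terms with $i=l$ contribute $|A_{ll}z_l|b_l\le Cn_{l,2}$. Hence

$$a_lb_l\le C\Big(n_{l,2}+n_{l,3}+|z_l|\,\hat y_l+\sum_{i=1}^dA_{il}^2\,n_{i,2}\Big).$$

By (4.3) and (4.4), $|z_l|\hat y_l\le C|z_l|b_l\le Cn_{l,2}$, so this term can be absorbed. The resulting bound also holds for good $l\in\mathcal J$, by exchanging $y$ and $z$. Summing over the good indices gives $\delta_1^2/4\le C(N_2+N_3)$.

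**General case.** Let $\mathcal I=\{i:|z_i|\ge|y_i|\}$. Let $z'$ be the restriction of $z$ to $\mathcal I$, and let $y'$ be the restriction of $y$ to its complement. Since $\Delta_{\{i\}}=y_iz_i/A_{ii}$,

$$\|z-z'\|^2+\|y-y'\|^2\le\sum_i|y_iz_i|\le\kappa N_1(y,z).$$

If $\kappa N_1(y,z)\ge1/4$, we are done. Otherwise $\|y'\|,\|z'\|\ge1/2$. The disjoint case and Lemma 4.2 then give

$$c\le N(y',z')\le N(y,z)+C\sqrt{N(y,z)},$$

which bounds $N(y,z)$ from below. □

The last lemma holds for every function $\phi$ of a Bernoulli subset. Its proof adapts the semigroup argument for pseudo-Poincaré inequalities used by Ledoux [13].

**Lemma 4.4.** *For $0<t\le1$ and $m\ge1$,*

$$\mathbb EN_m\le\sqrt{md}\,(\nu t)^{-m/2}\sqrt{\operatorname{Var}\phi}+\sqrt{mt}\;\mathbb EN_{m+1}.$$

*Proof.* We may assume $\mathbb E\phi=0$. Identify $\mathcal F$ with its indicator $\xi\in\{0,1\}^d$. Let $\mathcal R_t$ be the operator that averages a function after each coordinate has been resampled independently with probability $t$.

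Given $\xi$, the new coordinates are independent with means $p_i=(1-t)\xi_i+t\theta$, and $p_i(1-p_i)\ge\nu t$ by concavity. Under this product law, the Fourier–Walsh coefficient at $U$ of a vector-valued function $\chi$ is $\prod_{i\in U}\sqrt{p_i(1-p_i)}\;\mathcal R_tD_U\chi(\xi)$. Bessel's inequality gives the pointwise bound

$$\sum_{|U|=m}\|\mathcal R_tD_U\chi\|^2\le(\nu t)^{-m}\,\mathcal R_t\|\chi\|^2. \tag{4.5}$$

Under the Bernoulli($\theta$) law, $\mathcal R_s$ multiplies the Fourier–Walsh coefficient at $U$ by $(1-s)^{|U|}$. Hence, for vector-valued $\Psi$,

$$\mathbb E\langle\Psi-\mathcal R_t\Psi,\chi\rangle=\nu\int_0^t\sum_i\mathbb E\langle D_i\Psi,\mathcal R_sD_i\chi\rangle\,ds .$$

Take the supremum over $\chi$ with $\|\chi\|\le1$ pointwise. By (4.5) with $m=1$, and since $2\sqrt\nu\le1$,

$$\mathbb E\|\Psi-\mathcal R_t\Psi\|\le\sqrt t\;\mathbb E\Big(\sum_i\|D_i\Psi\|^2\Big)^{1/2}. \tag{4.6}$$

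Apply this to $\Psi_l=(D_U\phi)_{U\ni l,\,|U|=m}$. We have $\|\Psi_l\|=n_{l,m}$ and $\sum_i\|D_i\Psi_l\|^2=m\,n_{l,m+1}^2$. By the Cauchy–Schwarz inequality and (4.5),

$$\sum_l\|\mathcal R_t\Psi_l\|\le\sqrt{md}\,(\nu t)^{-m/2}(\mathcal R_t\phi^2)^{1/2}.$$

Take expectations, use $\mathbb E(\mathcal R_t\phi^2)^{1/2}\le(\mathbb E\phi^2)^{1/2}$, and add (4.6) summed over $l$. □

**Theorem 4.2 (Optimal excitation).** *Let $(B,\mu)$ be $\delta$-spread with $1+\|B\|^2/\mu\le\kappa$. Under the Bernoulli($\theta$) law,*

$$\operatorname{Cov}(K_{\mathcal F}\,g)\succeq\frac{c\,\nu^3}{d}\,\|g\|^2I\qquad\text{for every }g\in\mathbb R^d,$$

*where $c>0$ depends only on $\kappa$ and $\delta$. In particular, $c\nu^3/d\le\alpha(B,\mu)\le1/d$.*

*Proof.* Fix unit vectors $g,v$. By Lemmas 4.1–4.3, at every subset $\mathcal F$ we have $N_1+N_2+N_3\ge c_1$ and $N_2,N_3,N_4\le C$, with $c_1=c_1(\kappa,\delta)>0$. Summing Lemma 4.4 over $m=1,2,3$ gives

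$$c_1\le3\sqrt3\,\Big(\sqrt d\,(\nu t)^{-3/2}\sqrt{\operatorname{Var}\phi}+C\sqrt t\Big).$$

Choose $t=t(\kappa,\delta)\in(0,1]$ with $3\sqrt3\,C\sqrt t\le c_1/2$. Then $\operatorname{Var}\phi\ge c\nu^3/d$. □

The minimum subset size $2d/3$ recommended in [10] can also be enforced. Take $\theta=3/4$ and condition on $|\mathcal F|\ge2d/3$. Since $|\phi|\le1$, Hoeffding's inequality shows that this lowers $\alpha(B,\mu)$ by at most $e^{-d/72}$.

### 4.4. convergence of the iterates and the matrices

We return to a general subset law. Define

$$E_k=B_k-J(x^k),\qquad \bar r=\|r(x^0)\|,\qquad \lambda=10\,\bar r^2/\mu_-,$$

$$\Phi_k=f(x^k)-f^*+\lambda\|E_k\|_F^2 .$$

Accepted steps decrease $f$, so $\|r(x^k)\|\le\bar r$ for all $k$.

The next lemma shows that, apart from curvature, a step can be poor only when $\|Eu\|$ is large. In that case the update improves the matrix. The second inequality is a form of the bounded deterioration estimate of [14].

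**Lemma 4.5.** *Let Assumption 4.1 hold, and let $x^k,\,x^k+h^k\in\Omega$. Omitting the index $k$ from $h,u,E,\vartheta$, we have*

$$f(x^{k+1})\le f(x^k)-\frac{\mu_-}4\|h\|^2+\frac\lambda4\|Eu\|^2+\frac\lambda{16}L^2\|h\|^2, \tag{4.7}$$

$$\|E_{k+1}-E(I-\vartheta uu^\top)\|_F\le\tfrac32L\|h\|. \tag{4.8}$$

*Proof.* We may assume $h\ne0$. Write $r=r(x^k)$. From (3.1), $(Bh)^\top(r+Bh)=-\mu\|h\|^2$, and so

$$\|r+Bh\|^2+\|Bh\|^2+2\mu\|h\|^2=\|r\|^2\le\bar r^2. \tag{4.9}$$

Put $p=\bar r\|w\|+\frac12\|w\|^2$. Since $r(x^k+h)=r+Bh+w$,

$$f(x^k)-f(x^k+h)\ge\tfrac12\|Bh\|^2+\mu\|h\|^2-p,\qquad h^\top B^\top r(x^k+h)\le-\mu\|h\|^2+p .$$

If $p\le\frac\mu2\|h\|^2$, both acceptance tests are passed. Thus, whether or not the step is accepted,

$$f(x^{k+1})\le f(x^k)-\tfrac\mu2\|h\|^2+p .$$

Let $\omega=\|w\|/\|h\|$. Young's inequality and (4.9) give

$$p\le\frac\mu4\|h\|^2+\frac{\bar r^2\omega^2}{\mu}+\frac{\bar r^2\omega^2}{4\mu}\le\frac\mu4\|h\|^2+\frac\lambda8\omega^2 .$$

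Also $w=-Eh+w'$ with $\|w'\|\le\frac L2\|h\|^2$. So $\omega^2\le2\|Eu\|^2+\frac12L^2\|h\|^2$, which proves (4.7).

The matrix in (4.8) equals $\vartheta w'h^\top/\|h\|^2+J(x^k)-J(x^{k+1})$, which proves (4.8). □

**Theorem 4.3 (Convergence of SLMB).** *Let Assumptions 4.1 and 4.2 hold, and suppose $31L\bar r\le\mu_-\sqrt\alpha$. Put $q=\alpha\sigma\mu_-/(8\mu_+^2)$, and let $k_R$ be the first $k$ with $\sum_{j<k}\|h^j\|>R$. Then*

$$\mathbb E\big[\Phi_k\mathbf 1_{\{k<k_R\}}\big]\le(1-q)^k\Phi_0,\qquad \mathbb P(k_R<\infty)\le\frac{6}{qR}\sqrt{\frac{\Phi_0}{\mu_-}} .$$

*Almost surely on $\{k_R=\infty\}$, the iterates converge to a point $x^\infty$ with $f(x^\infty)=f^*$, and $B_k\to J(x^\infty)$.*

*If $r$ is affine, then $k_R=\infty$, there is no restriction on the size of the residual, and*

$$\mathbb E\|B_k-J\|_F^2\le\big(1-\tfrac34\alpha\big)^k\|B_0-J\|_F^2. \tag{4.10}$$

*Proof.* Let $k<k_R$. By induction, (2.2) and (4.8) give $\|E_k\|\le\|E_0\|+\frac32L\sum_{j<k}\|h^j\|$. Hence $\|B_k-J(x^0)\|\le\varepsilon$, so Lemma 4.5 applies and (3.2) holds with the constant $\alpha$.

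Since $\vartheta(2-\vartheta)\ge\frac34$, the same two estimates and Young's inequality give

$$\|E_{k+1}\|_F^2\le\Big(1+\frac\alpha4\Big)\|E\|_F^2-\frac34\|Eu\|^2+\Big(\frac9\alpha+\frac94\Big)L^2\|h\|^2 .$$

Multiply by $\lambda$ and add (4.7). The terms containing $L^2$ total at most $12\lambda L^2\|h\|^2/\alpha$, which is at most $\mu_-\|h\|^2/8$ by hypothesis.

Let $\mathbb E_k$ denote expectation over $\mathcal F_k$ given the past. By (3.2), $\mathbb E_k\|Eu\|^2\ge\alpha\|E\|_F^2$. Therefore

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{\mu_-}8\,\mathbb E_k\|h\|^2-\frac{\lambda\alpha}4\|E\|_F^2. \tag{4.11}$$

With $g=B_k^\top r(x^k)$, (3.2) also gives $\mathbb E_k\|h\|^2\ge\alpha\|g\|^2/\mu_+^2$. Since $\nabla f=g-E^\top r$, Assumption 4.1 gives

$$\Phi_k\le\frac{\|g\|^2}\sigma+\lambda\Big(1+\frac{\mu_-}{10\sigma}\Big)\|E\|_F^2 .$$

As $\sigma\le\mu_+$, it follows that $\mathbb E_k\Phi_{k+1}\le(1-q)\Phi_k$. Moreover $\Phi_{k+1}\ge0$, because $x^{k+1}\in\Omega$. This proves the first bound.

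Inequality (4.11) also gives $\mathbb E_k\|h^k\|^2\le8\Phi_k/\mu_-$. Hence

$$\mathbb E\sum_{k<k_R}\|h^k\|\le\sqrt{\frac{8\Phi_0}{\mu_-}}\sum_{k\ge0}(1-q)^{k/2}\le\frac6q\sqrt{\frac{\Phi_0}{\mu_-}},$$

and Markov's inequality proves the second bound.

On $\{k_R=\infty\}$, both $\sum\|h^k\|$ and $\sum\Phi_k$ are almost surely finite. This gives the stated limits. Finally, (4.10) follows directly from (2.2) and (3.2). □

For nonlinear problems, the theorem gives local convergence. Suppose that Assumption 4.1 holds near a local minimizer $x^*$, that $\alpha(J(x^*),\mu)>\alpha$ on $\mathcal M$, and that $31L\|r(x^*)\|<\mu_-\sqrt\alpha$. Steps are small near $(x^*,J(x^*))$, so Assumption 4.2 holds there with fixed small $\varepsilon$ and $R$. The probability of convergence then tends to one as $(x^0,B_0)\to(x^*,J(x^*))$.

## 5. Examples

### 5.1. perturbed regression problems

The spread condition involves all $2^d$ subsets. A Gaussian perturbation provides it for all of them at once.

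**Theorem 5.1.** *Fix $\zeta\ge1$, $\tau>0$, $\theta\in(0,1)$ and $0<\mu_-\le\mu_+$. There are $c,\varepsilon,d_0>0$, depending only on these numbers, with the following property. Let $d\ge d_0$, $d/\zeta\le M\le\zeta d$ and $\|J_0\|\le\zeta$. Put $J=J_0+\tau\,\Xi/\sqrt d$, where $\Xi$ has independent standard normal entries. Then, with probability at least $1-e^{-d}$, the Bernoulli($\theta$) law satisfies*

$$\alpha(B,\mu)\ge c/d\qquad\text{whenever }\|B-J\|\le\varepsilon\text{ and }\mu\in[\mu_-,\mu_+].$$

*Proof.* We use the bound $\mathbb P(\|\Xi\|>\sqrt M+\sqrt d+t)\le e^{-t^2/2}$ from [15]. It gives $\|J\|\le\Lambda:=\zeta+\tau(\sqrt\zeta+3)$, except with probability $e^{-2d}$.

Let $X$ be Gaussian in $\mathbb R^n$, where $n\ge d/(4\zeta)$, with any mean and covariance $s^2I/d$. Multiplying the maximum of its density by the volume of a ball gives

$$\mathbb P(\|X\|\le c_0s)\le(e\,c_0^2\,d/n)^{n/2}\le e^{-4d} \tag{5.1}$$

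for a small constant $c_0=c_0(\zeta)$.

Fix $\mu$, and let $\mathcal F,S,i$ be as in Definition 4.1. Write $J_S$ for the columns of $J$ in $S$, and put

$$Q_{\mathcal F}=JP_{\mathcal F}J^\top+\mu I,\qquad p=Q_{\mathcal F\setminus S}^{-1}Je_i,\qquad \tilde p=Q_{\mathcal F}^{-1}Je_i .$$

The vector $p$ is independent of $J_S$. Apply (5.1) to $Je_i$, and to $J_S^\top p$ conditionally on $p$. There are at most $d+d4^d$ such events. So, except with probability $e^{-2d}$ for large $d$,

$$\|Je_i\|\ge c_0\tau\quad\text{and}\quad\|J_S^\top p\|\ge c_0\tau\|p\|\qquad\text{for all }\mathcal F,S,i .$$

Since $p=\tilde p+Q_{\mathcal F\setminus S}^{-1}J_{S\cap\mathcal F}J_{S\cap\mathcal F}^\top\tilde p$, we obtain

$$\|(T_{\mathcal F}e_i)_S\|=\|J_S^\top\tilde p\|\ge\frac{\|J_S^\top p\|}{1+\Lambda^2/\mu_-}\ge\frac{c_0^2\tau^2}{(1+\Lambda^2/\mu_-)(\Lambda^2+\mu_+)}=:2\delta .$$

On the set $\|B\|\le\Lambda+1$, $\mu\ge\mu_-$, the map $(B,\mu)\mapsto T_{\mathcal F}$ is Lipschitz in the spectral norm, with a constant independent of $\mathcal F$, $M$ and $d$. Choose $\varepsilon\le1$ so that changing both $B$ and $\mu$ by at most $\varepsilon$ changes $T_{\mathcal F}$ by at most $\delta$.

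Apply the preceding estimate on an $\varepsilon$-net of $[\mu_-,\mu_+]$, whose size does not depend on $d$. For large $d$, with probability at least $1-e^{-d}$, every pair $(B,\mu)$ in the statement is $\delta$-spread. Theorem 4.2 completes the proof. □

Now let $r(x)=Jx-b$ with such a matrix $J$ and any $b$. Start Algorithm 1 from any admissible $x^0,B_0$ with $\|B_0-J\|\le\varepsilon$, a radius that does not depend on the dimension. By Theorem 4.3, the iterates converge almost surely to a least squares solution, and

$$\mathbb E\|B_k-J\|_F^2\le\Big(1-\frac{3c}{4d}\Big)^k\|B_0-J\|_F^2 .$$

The order $1/d$ cannot be improved by any method that makes one rank-one correction per iteration. For such a method, $B_k-B_0$ has rank at most $k$. If the $n=\min\{M,d\}\ge d/\zeta$ singular values of $B_0-J$ are equal, the Eckart–Young theorem gives

$$\|B_k-J\|_F^2\ge(1-k/n)\|B_0-J\|_F^2 .$$

### 5.2. failure without subsets

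Take $\mathcal F_k=[d]$ in Algorithm 1. Both conclusions of Theorem 4.3 can then fail, even for affine residuals.

**The matrices.** Each step lies in the row space of $B_k$, so $B_k$ vanishes on $\ker B_0$ for all $k$. This invariance is familiar for underdetermined secant methods [16]. When $M<d$, it rules out $B_k\to J$ unless $J$ happens to vanish on $\ker B_0$.

**The iterates.** Let $d\ge2$, let $J$ have full column rank, and suppose that the solution $x^*$ has residual $r^*\ne0$. Let $v_1,v_2$ be orthonormal eigenvectors of $J^\top J$, with eigenvalues $\lambda_1,\lambda_2$. For $t\neq0$, put

$$B_0=J+t\,r^*v_2^\top,\qquad \bar x=x^*-\frac{t\|r^*\|^2}{\lambda_2}v_2,\qquad x^0=\bar x+t\,v_1 .$$

Since $J^\top r^*=0$, we have $B_0^\top r(x)=J^\top J(x-\bar x)$ and $B_0^\top B_0v_1=\lambda_1v_1$. By induction, every step is parallel to $v_1$ and has $w=0$. So every step is accepted, $B_k=B_0$, and

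$$x^{k+1}-\bar x=\frac{\mu^k}{\lambda_1+\mu^k}\,(x^k-\bar x).$$

The iterates converge to the nonstationary point $\bar x$, and the ratio test never signals a problem.

Suppose now that the graph of $J^\top J$ is connected and that $t$ is small. By Theorems 4.1 and 4.3, the same initial data with Bernoulli subsets give $x^k\to x^*$ and $B_k\to J$ almost surely.

## 6. Conclusion

Random parameter subsets were introduced into the LM method to save work, but they also make its steps explore the whole parameter space. For almost every Jacobian, omitting at most two random parameters suffices. For spread Jacobians, Bernoulli subsets let Broyden's update learn the Jacobian at the best possible order of rate, without Jacobian–vector products, finite differences or special steps.

The results have limits. The initial matrix must lie in a neighborhood of the Jacobian, and the nonlinear theorem is local and needs a small residual. The rate proved for the iterates is linear, whereas [5] obtains a superlinear rate for square systems by using derivatives. We have not verified the spread condition for Jacobians of neural networks. Extending Theorem 4.2 to subsets of one exact size is left for future work.
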